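# Online Information Acquisition with Forward-Looking Senders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online information acquisition model of Cacciamani, Castiglioni and Gatti, a receiver learns a mechanism from the reports of $n$ symmetric senders, and incentives are measured one round at a time. We ask how far their guarantees extend to a sender who lies in order to change what the receiver learns. The *manipulation gain* is the most that one sender can earn by misreporting over all $T$ rounds while the others stay truthful. For games of fixed size and ex-interim incentive constraints, we determine, up to logarithmic factors, the smallest worst-case gain compatible with expected regret and constraint violation $\tilde O(T^\alpha)$. With *full feedback* and $n\ge2$, it is $T^{3/2-\alpha}$ for $\alpha\in[1/2,1)$. With *bandit feedback* and $n\ge3$, it is $T^{\max\{3-3\alpha,\,3/2-\alpha\}}$ for $\alpha\in[2/3,1)$. Thus the known rates $\sqrt T$ and $T^{2/3}$ force an almost linear gain, and in both cases the best common rate for the three quantities is $T^{3/4}$. The conditions on $n$ are necessary: with fewer senders, sublinear regret forces a linear gain.

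## 1 Introduction

A decision maker who consults the same advisers repeatedly uses each report twice. The report determines today's action, and it helps to decide how tomorrow's reports will be used. An adviser who expects to be consulted again cares about both effects.

Cacciamani et al. (2023a) model this interaction as follows. Several senders with a common utility observe conditionally independent signals about a state of nature. A receiver, who cannot make payments, commits to a mechanism that maps their reports to actions. When the game is unknown, she is evaluated by her regret against the best incentive compatible (IC) mechanism and by her cumulative violation of the IC constraints. The authors bound both by $\tilde O(\sqrt T)$ under full feedback. Under bandit feedback they obtain a tight trade-off, whose balanced point is $\tilde O(T^{2/3})$.

Their violation measure is what a sender could gain *if the sequence of mechanisms stayed the same*. But that sequence is computed from her reports. This leads to the question:

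> *At what cost can a learning receiver make truthful reporting nearly optimal over the whole interaction?*

### 1.1 Original Contribution

We add a third criterion, the manipulation gain $G^T$. It is the smallest number for which truthful reporting is a $G^T$-Nash equilibrium of the $T$-round game among the senders. Fix $n$ and a bound, at least three, on the numbers of states, signals and actions. Among algorithms with expected regret and ex-interim violation $\tilde O(T^\alpha)$, the optimal worst-case gain is as follows.

| Senders | Full feedback, $\alpha\in[1/2,1)$ | Bandit feedback, $\alpha\in[2/3,1)$ |
|---|---|---|
| $n=1$ | $\Theta(T)$ | $\Theta(T)$ |
| $n=2$ | $\tilde\Theta(T^{3/2-\alpha})$ | $\Theta(T)$ |
| $n\ge3$ | $\tilde\Theta(T^{3/2-\alpha})$ | $\tilde\Theta(T^{\max\{3-3\alpha,\,3/2-\alpha\}})$ |

The lower bounds use games in which a slightly less informative signal leads the receiver to a mechanism that the senders like much more. One sender then profits by adding a little noise to her reports.

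The matching algorithms rest on two structural facts. Under full feedback, two senders suffice even when the receiver cannot tell which one has lied. Lying only destroys information, so the more informative stream of reports is nearly equivalent to the true signal. Under bandit feedback with at least three senders, a lie that keeps the feedback nearly symmetric in the senders cannot move the receiver's estimates by much.

The results concern unilateral deviations, in the original protocol where senders submit only signal reports. We do not claim coalition-proofness or subgame perfection. The rates are tight in $T$, and we do not optimize the constants, which can be exponential in $n$.

### 1.2 Related Works

Trade-offs between regret and per-round violation also arise in persuasion (Bernasconi et al., 2022; Bacchiocchi et al., 2024). Cacciamani et al. (2023b) study information acquisition from several agents when payments are available. We know of no earlier bound on the long-run gain in the model considered here.

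In pricing, Amin et al. (2013) show that one fully patient buyer prevents learning, and our linear lower bounds use the same kind of mimicry. Positive results based on differential privacy assume that agents discount the future or take part in few rounds (Huang et al., 2018; Abernethy et al., 2019; Huh and Kandasamy, 2024). Our senders do neither.

The closest work is that of Yin et al. (2022), on allocation without money among agents with i.i.d. values. They compare the agents' empirical report distributions and stop allocating after a discrepancy, obtaining $\tilde O(\sqrt T)$ regret and gain. We borrow their idea of cross-checking symmetric agents. In our model their rate is impossible, and there need not be an action that always punishes a liar.

Statistical reviews and frequency constraints are classical (Radner, 1985; Jackson and Sonnenschein, 2007), as is the comparison of experiments (Blackwell, 1953; Le Cam, 1964). From replicable learning we take rounding to a randomly shifted grid and the use of a steep point in a one-parameter family (Impagliazzo et al., 2022). We also take the idea of sampling more only near a rounding boundary (Hopkins et al., 2024). Our adaptive deviation is in the spirit of the tampering attacks of Austrin et al. (2014).

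## 2 Preliminaries

**Game model.** A state $\theta\in\Theta$ is drawn from a prior $p$. Given $\theta$, each sender $i\in[n]$ independently observes a signal $s_i\in S$ drawn from $\psi(\cdot|\theta)$. A mechanism $x$ plays action $a\in\mathcal A$ with probability $x[\mathbf s,a]$ when the reported profile is $\mathbf s\in S^n$. The receiver earns $u_R(a,\theta)\in[0,1]$, and every sender earns $u_S(a,\theta)\in[0,1]$. All sets are finite. For $j\in\{R,S\}$, let

$$r_j[\mathbf s,a]=\sum_\theta p(\theta)\,u_j(a,\theta)\prod_{i}\psi(s_i|\theta).$$

Truthful reporting gives expected utilities $x\cdot r_R$ and $x\cdot r_S$. We regard $r=(r_R,r_S)$ as a vector in $\mathbb R^d$, where $d=2|S|^n|\mathcal A|$.

**Incentive compatibility.** For $\varphi:S\to S$, let $x^{i,\varphi}[\mathbf s,a]=x[(\varphi(s_i),\mathbf s_{-i}),a]$. For any vector $v$ indexed by $S^n\times\mathcal A$, define

$$\mathrm{dev}(x;v)=\max_{i,\varphi}x^{i,\varphi}\cdot v,\qquad \mathrm{viol}(x;v)=\mathrm{dev}(x;v)-x\cdot v,\qquad m(v)=\min_x\mathrm{dev}(x;v).$$

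A mechanism is (ex-interim) IC if $\mathrm{viol}(x;r_S)=0$. Let $x^\star$ be an IC mechanism that is optimal for the receiver, and let $\mathrm{OPT}=x^\star\cdot r_R$. The *floor* $m(r_S)$ is the lowest payoff to which one mechanism can hold every unilateral deviator. In particular,

$$m(r_S)\le x^\star\cdot r_S.\tag{1}$$

**Notation.** We write $\|\cdot\|$ for the entrywise $\ell_1$ norm. The functions $x\cdot v$, $\mathrm{dev}$, $\mathrm{viol}$ and $m$ are 1-Lipschitz in $v$, and $\mathrm{viol}$ is convex in $x$. A *kernel* is a row-stochastic $S\times S$ matrix. Every kernel is a mixture of deviation functions, and right multiplication by a kernel does not increase $\|\cdot\|$. Asymptotic notation hides constants depending on $n,|\Theta|,|S|,|\mathcal A|$, and a tilde also hides powers of $\log T$. We assume that $T$ is large enough in terms of these sizes.

## 3 Offline Selection of a Stable Mechanism

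The senders' payoff under $x^\star$ can jump when the game changes slightly. We first give a rule whose payoff is usually insensitive to estimation errors and never falls far below the floor. The first property makes small lies useless. The second allows large lies to be punished.

Fix $\tau\in(0,1]$. Partition $\mathbb R^d$ into cubes of side $\tau$, and shift the partition by a uniformly random vector in $[0,\tau)^d$. The shift is drawn once and need not be secret. Let $\delta$ be the $\ell_\infty$ distance from $r$ to the boundary of its cube. Then $\delta\le\tau/2$ and

$$\mathbb P(\delta\le h)\le 2dh/\tau.\tag{2}$$

**Procedure Select$(\hat r,\varepsilon)$.**

1. Let $\nu=\max\{d\tau,2\varepsilon\}$, and let $\tilde r$ be the center of the cube containing $\hat r$.
2. Let $\tilde x$ maximize $x\cdot\tilde r_R$ subject to $\mathrm{viol}(x;\tilde r_S)\le\nu$, breaking ties lexicographically.
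3. Set the *target* $w=\max\{\tilde x\cdot\hat r_S,\ m(\hat r_S)-2\varepsilon\}$.
4. Return $(x,w)$, where $x$ maximizes $x\cdot\hat r_R$ subject to $\mathrm{viol}(x;\hat r_S)\le3\nu$ and $x\cdot\hat r_S=w$. If this program is infeasible, $x$ is arbitrary.

Let $x^\circ$ be the result of step 2 for the cube containing $r$ and for $\nu=d\tau$. The *ideal target*

$$w^\circ=\max\{x^\circ\cdot r_S,\ m(r_S)\}\in[0,1]$$

depends only on the game and the shift, so no sender can influence it.

**Lemma 3.1.** *If $\|\hat r-r\|\le\varepsilon$, the output of Select satisfies*

$$x\cdot r_R\ge\mathrm{OPT}-3\nu,\qquad \mathrm{viol}(x;r_S)\le4\nu,\qquad |x\cdot r_S-w|\le\varepsilon.$$

*If also $\varepsilon\le\tau$ and $\hat r$ lies in the cube of $r$, then $|w-w^\circ|\le3\varepsilon$. These two extra conditions hold whenever $\delta>\varepsilon$.*

Proofs are deferred to the appendix.

## 4 Online Information Acquisition with Forward-Looking Senders

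The receiver commits to a possibly randomized algorithm. In round $t\in[T]$, she announces a mechanism $x^t$. A fresh state and fresh signals are drawn, the senders report a profile $\mathbf s^t$, and an action $a^t$ is sampled. The realized payoffs are $u_R^t$ and $u_S^t$. We use the two feedback models of Cacciamani et al. (2023a).

- Under **full feedback**, the receiver knows $\Theta$ and the utilities, but not $p$ or $\psi$. She observes $o^t=(\mathbf s^t,a^t,\theta^t)$.
- Under **bandit feedback**, she knows only $n$, $S$ and $\mathcal A$. She observes $o^t=(\mathbf s^t,a^t,u_R^t,u_S^t)$.

A sender's strategy $\sigma$ may depend on the game, all previous rounds, the announced mechanism and her current signal. Write $\mathbb E$ for expectation under truthful play, and $\mathbb E_{i,\sigma}$ when sender $i$ alone switches to $\sigma$. Define

$$R^T=\mathbb E\sum_t(\mathrm{OPT}-x^t\cdot r_R),\qquad V^T=\mathbb E\sum_t\mathrm{viol}(x^t;r_S),$$

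$$G^T=\sup_{i,\sigma}\ \mathbb E_{i,\sigma}\sum_tu_S^t-\mathbb E\sum_tu_S^t.$$

The first two are the expectations of the criteria of Cacciamani et al. (2023a), whose high-probability bounds carry over by taking failure probability $1/T$. A bandit algorithm can be run under full feedback, so lower bounds for full feedback apply to both models.

Call a game *small* if it has at most three states, three signals and three actions. All our lower bounds use small games.

**Theorem 4.1.** *Suppose that an algorithm has $R^T\le B$ in every small game with $n$ senders.*

*(a) If $n=1$ and $B\le T/32$, then under either feedback $G^T\ge T/4$ in some small game.*

*(b) If $n=2$ and the feedback is bandit, then $G^T\ge 3T/10-6B$ in some small game.*

In these examples one sender imitates another game exactly. Our other lower bounds use small perturbations instead.

A *garbling family of range* $\varepsilon_0\le1/8$ is a set of games $\Gamma_y$, indexed by an interval, that differ only in their signaling schemes $\psi_y$. We require $\psi_y$ to be affine in $y$, with constant support on the interval. We also require that for each $y$ and each $\varepsilon\in[0,\varepsilon_0]$, some kernel turns $\psi_y$ into $\psi_{y+\varepsilon}$.

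For a feedback $o$ with profile $\mathbf s$, let

$$\lambda(o;y_1,\dots,y_n)=\sum_{\theta\text{ consistent with }o}p(\theta)\prod_j\psi_{y_j}(s_j|\theta).$$

The *score* $\ell_i(o)$ of sender $i$ is $\partial\log\lambda/\partial y_i$, evaluated at $(y,\dots,y)$. Let $F=\frac1T\sum_tu_S^t$, and let $W(y)$ be its expectation under truthful play in $\Gamma_y$.

**Lemma 4.2.** *Consider a garbling family with $|\ell_i|\le4$ for all $i$, and suppose $W'(y)\ge n\eta$ with $\eta>0$. In the game $\Gamma_y$:*

*(a) If $\mathbb E\sum_t\ell_i(o^t)^2\le I$ for all $i$, then $\eta^2\le I$, and $G^T\ge T(\varepsilon\eta-\varepsilon^2I)$ for every $\varepsilon\in[0,\varepsilon_0]$.*

*(b) If $\varepsilon=1/(16\sqrt{T\log T})$ is at most $\varepsilon_0$, then $G^T\ge \varepsilon(T\eta-4)/e$.*

In part (a), the sender adds noise in every round. In part (b), she adds it only when the past feedback shows that this helps her, which removes the quadratic loss.

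## 5 Forward-Looking Senders with Full Feedback

### 5.1 Estimation of $r_R$ and $r_S$

Suppose that at most one sender deviates. Conditionally on the past and on $x^t$, sender $i$ applies some kernel $K_i^t$ to her signal. This kernel is the identity if she is truthful. Let $\bar K_i^t$ be the average of $K_i^1,\dots,K_i^t$.

Let $q[\theta,s]=p(\theta)\psi(s|\theta)$, and let $\hat q_i^t$ be the empirical distribution of the state and sender $i$'s report over the first $t$ rounds. Any distribution $q'$ on $\Theta\times S$ defines a game, whose utility vector we denote by $r(q')$.

Here and in Section 6, put $h_t=\kappa/\sqrt t$, where $\kappa=c\sqrt{\log T}$ and $c$ is a large enough constant. By the Azuma–Hoeffding inequality and a union bound, for every strategy the event

$$\mathcal E^F=\{\|\hat q_i^t-q\bar K_i^t\|\le h_t\ \text{ for all }i,t\}$$

has probability at least $1-1/T$.

The next procedure punishes a deviator without identifying her. All its minima over $N$ and $N_j$ range over kernels.

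**Procedure Punish$(\hat q_1,\dots,\hat q_n)$.**

1. Choose $i$ minimizing $\max_j\min_N\|\hat q_iN-\hat q_j\|$, and set $q'=\hat q_i$.
2. For every $j$, choose $N_j$ minimizing $\|\hat q_jN_j-q'\|$.
3. Let $x'$ minimize $\mathrm{dev}(\cdot\,;r_S(q'))$. Return the mechanism that independently passes each report $s_j$ through $N_j$ and then applies $x'$.

**Lemma 5.1.** *Let $n\ge2$ and $\varepsilon_t=18n|\mathcal A|h_t$. On $\mathcal E^F$, for every $t$:*

*(a) If $\|\hat q_i^t-\hat q_j^t\|\le2h_t$ for all $i,j$, then $\|r(\hat q_1^t)-r\|\le\varepsilon_t$.*

*(b) Under Punish$(\hat q_1^t,\dots,\hat q_n^t)$, the deviator's expected payoff is at most $m(r_S)+\varepsilon_t$, whatever kernel she uses.*

### 5.2 Algorithm

**Algorithm 1** (parameter $\tau$).

1. Draw the grid. In round 1, play a fixed action and set $w^1=1$.
2. After each round $t$, as long as no test has failed, test whether
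   $$\max_{i,j}\|\hat q_i^t-\hat q_j^t\|\le2h_t\qquad\text{and}\qquad\sum_{t'\le t}(u_S^{t'}-w^{t'})\le H:=\kappa\sqrt T+\sum_{t'\le T}\varepsilon_{t'}.$$
3. If no test has failed so far, set $(x^{t+1},w^{t+1})=\text{Select}(r(\hat q_1^t),\varepsilon_t)$. Otherwise set $x^{t+1}=\text{Punish}(\hat q_1^t,\dots,\hat q_n^t)$.

The first test protects the estimates, and the second keeps the senders from earning much more than the targets. The punishment is recomputed in every round, so a sender cannot profit by triggering it while the estimates are poor.

**Theorem 5.2.** *Let $n\ge2$, $\alpha\in[1/2,1)$ and $\tau=T^{\alpha-1}$. In every game, Algorithm 1 guarantees*

$$R^T,\,V^T\le\tilde O(T^\alpha),\qquad G^T\le\tilde O(T^{3/2-\alpha}).$$

### 5.3 Lower Bound

The trade-off cannot be improved, even if no bound on the violation is required.

**Theorem 5.3.** *Fix any $n\ge1$, and let $0<B\le T/2^{n+4}$. If an algorithm has $R^T\le B$ in every small game with $n$ senders, then in one of these games*

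$$G^T=\Omega\!\left(\frac{T^{3/2}}{B\sqrt{\log T}}\right).$$

For example, the full feedback algorithm of Cacciamani et al. (2023a), run with failure probability $1/T$, has worst-case gain $\Omega(T/\log T)$. In the family used in the proof, both candidate optimal mechanisms are exactly IC in every game. The obstruction is therefore invisible to $V^T$.

## 6 Forward-Looking Senders with Bandit Feedback

### 6.1 Estimation of $r_R$ and $r_S$

The receiver can no longer compare reports with states. Instead, she checks that the feedback is symmetric in the senders. The following lemma shows that this check loses only a logarithmic factor, however weak or rare the signals are.

**Lemma 6.1.** *Let $\psi$ be a random probability vector on $S$, written as a row, and let $f\in[0,1]$ be a random variable on the same space. Put $M=\mathbb E[\psi^\top\psi]$ and $M_f=\mathbb E[f\psi^\top\psi]$. Suppose that a kernel $K$ satisfies*

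$$\|MK-M\|\le h,\qquad\|M_fK-(M_fK)^\top\|\le h.$$

*Then, for every integer $J\ge1$, every entry of $M_fK-M_f$ has absolute value at most $3hJ+2^{1-J}$.*

Let $P$ be the law of the true signal profile, and let $\rho=(P,r_R,r_S)$. In an *exploration round*, the receiver ignores the reports and plays a uniformly random action. After $t$ such rounds, let $\hat\rho^t=(\hat P^t,\hat r_R^t,\hat r_S^t)$, where $\hat P^t$ is the empirical law of the reports and

$$\hat r_j^t[\mathbf s,a]=\frac{|\mathcal A|}{t}\sum_{t'\le t}u_j^{t'}\,\mathbb 1[\mathbf s^{t'}=\mathbf s,\ a^{t'}=a].$$

Let $k$ be the possible deviator, and write $\rho\circ_kK$ for the result of applying $K$ to the $k$-th signal coordinate of $\rho$. As before, for every strategy the event

$$\mathcal E^B=\{\|\hat\rho^t-\rho\circ_k\bar K_k^t\|\le h_t\ \text{ throughout the initial exploration}\}$$

has probability at least $1-1/T$. Let $D_{ij}^t$ be the $\ell_1$ distance between $\hat\rho^t$ and its copy with senders $i$ and $j$ interchanged. The *symmetry test* passes if $D_{ij}^t\le6h_t$ for all $i,j$.

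**Lemma 6.2.** *Let $n\ge3$, and in this section put $\varepsilon_t=27d\lceil\log_2T\rceil h_t$. On $\mathcal E^B$:*

*(a) If the test passes, then $\|\hat r^t-r\|\le\varepsilon_t$. It passes under truthful play.*

*(b) If $D_{ij}^t>6h_t$ and $l\notin\{i,j\}$, the deviator is the member of $\{i,j\}$ with the larger distance $D^t_{\cdot\,l}$. Minimizing $x\cdot\hat r_S^t$ over the mechanisms that ignore her report holds her expected payoff to at most $m(r_S)+2h_t$.*

### 6.2 Algorithm

**Algorithm 2** (parameters $\tau$ and $E_0\le E_1\le T$).

1. Draw the grid and explore. Stop after the first round $\zeta\ge E_0$ at which one of the following holds:
   - the symmetry test fails;
   - $\hat r^\zeta$ is at $\ell_\infty$ distance more than $\varepsilon_\zeta$ from the boundary of its cube;
   - $\zeta=E_1$.
2. If the test failed, use the mechanism of Lemma 6.2(b) in all remaining rounds.
3. Otherwise compute $(x,w)=\text{Select}(\hat r^\zeta,\varepsilon_\zeta)$. Use $x$ as long as
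   $$\sum_{\zeta<t'\le t}(u_S^{t'}-w)\le\kappa\sqrt T+T\varepsilon_\zeta.$$
   Once this fails, use a minimizer of $\mathrm{dev}(\cdot\,;\hat r_S^\zeta)$ in all remaining rounds.

Exploration is long only when the game lies close to the grid. The cap $E_1$ can therefore be much larger than the expected regret.

**Theorem 6.3.** *Let $n\ge3$ and $\alpha\in[2/3,1)$. Set $\tau=T^{\alpha-1}$, $E_0=\lceil T^\alpha\rceil$ and $E_1=\lceil T^{\min\{4\alpha-2,1\}}\rceil$. In every game, Algorithm 2 guarantees*

$$R^T,\,V^T\le\tilde O(T^\alpha),\qquad G^T\le\tilde O\big(T^{\max\{3-3\alpha,\ 3/2-\alpha\}}\big).$$

### 6.3 Lower Bound

For $\alpha\ge3/4$, Theorem 5.3 shows that this is tight. The next result covers the remaining range, using a deviation that ignores the history.

**Theorem 6.4.** *Fix any $n\ge1$, and let $0<B\le T/(n2^{n+12})$. Suppose that a bandit algorithm has $R^T\le B$ and $V^T\le B$ in every small game with $n$ senders. Then $B=\Omega(T^{2/3})$, and $G^T=\Omega(T^3/B^3)$ in one of these games.*

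This completes the table in Section 1.1. Its linear entries are attained by the algorithms of Cacciamani et al. (2023a), since $G^T\le T$ always holds.

## A Proofs Omitted from Section 3

**Proof of Lemma 3.1.** We have $\|\tilde r-r\|\le d\tau/2+\varepsilon\le\nu$. Thus $x^\star$ is feasible in step 2, and

$$\tilde x\cdot r_R\ge\mathrm{OPT}-2\nu,\qquad\mathrm{viol}(\tilde x;r_S)\le2\nu.$$

By convexity, every mechanism on the segment from $\tilde x$ to $x^\star$ satisfies both inequalities.

Some $x'$ on this segment has $x'\cdot\hat r_S=w$. If $w=\tilde x\cdot\hat r_S$, take $x'=\tilde x$. Otherwise such a point exists because, by (1),

$$\tilde x\cdot\hat r_S<w=m(\hat r_S)-2\varepsilon\le m(r_S)-\varepsilon\le x^\star\cdot\hat r_S.$$

Since $\mathrm{viol}(x';\hat r_S)\le2\nu+\varepsilon\le3\nu$, the mechanism $x'$ is feasible in step 4. The output therefore satisfies $x\cdot r_R\ge x'\cdot r_R-2\varepsilon\ge\mathrm{OPT}-3\nu$. The other two bounds follow from the constraints of step 4.

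Under the extra conditions, $\nu=d\tau$ and $\tilde x=x^\circ$. The two terms defining $w$ then differ from those defining $w^\circ$ by at most $\varepsilon$ and $3\varepsilon$, respectively. Finally, $\delta>\varepsilon$ implies that $\varepsilon<\tau/2$ and that $\hat r$ lies in the cube of $r$. ∎

## B Proofs Omitted from Section 4

### B.1 A Family with a Jump in the Senders' Payoff

Let $\Theta=S=\{0,1\}$, with a uniform prior. For $y\in[1/4,3/4]$, put $\psi_y(1|1)=1$ and $\psi_y(1|0)=y$. The payoffs $(u_R,u_S)$ are

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $\theta=0$ | $(1,0)$ | $(0,0)$ | $(1,0)$ |
| $\theta=1$ | $(0,0)$ | $(1,0)$ | $(1-2^{-n},1)$ |

Replacing signal 0 by 1 with probability $\varepsilon/(1-y)$ turns $\psi_y$ into $\psi_{y+\varepsilon}$. This is a garbling family of range $1/8$. Under full feedback its scores are $0$, $1/y$ or $-1/(1-y)$, so they are bounded by 4.

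**Lemma B.1.** *Suppose $R^T\le B$ throughout this family. If $g\in(0,1/4]$ and $g\ge2^{n+2}B/T$, then $W(\frac12+g)-W(\frac12-g)\ge1/4$.*

*Proof.* Every profile other than $\mathbf 1=(1,\dots,1)$ reveals state 0, where $a$ is optimal. At $\mathbf 1$, the entries of $r_R$ for $a,b,c$ are $y^n/2$, $1/2$ and $(y^n+1-2^{-n})/2$. Hence the unconstrained optimum plays $b$ there if $y<1/2$, and $c$ if $y>1/2$.

Both mechanisms, completed by $a$ elsewhere, are IC. Under the first, the senders earn 0 whatever they report. Under the second, they earn the maximum possible, $1/2$. So OPT equals the unconstrained optimum.

Let $\pi=x[\mathbf 1,c]$. The senders' truthful payoff is $\pi/2$. For $y=\frac12\pm g$, we have $|y^n-2^{-n}|/2\ge g2^{-n}$. Also, $c$ beats $a$ at $\mathbf 1$ by at least $1/4$. The regret of $x$ is therefore at least $\pi g2^{-n}$ at $y=\frac12-g$, and at least $(1-\pi)g2^{-n}$ at $y=\frac12+g$. The expected time average of $\pi$ is thus at most $1/4$ in the first game and at least $3/4$ in the second. ∎

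### B.2 Proof of Theorem 4.1

(a) Apply Lemma B.1 with $g=1/4$. In $\Gamma_{1/4}$, the only sender can reproduce truthful play in $\Gamma_{3/4}$ by replacing 0 with 1 with probability $2/3$. She gains at least $T/4$.

(b) Let the states be $0,+1,-1$, with probabilities $3/5,1/5,1/5$, and let $S=\{\pm1\}$. There are two actions, with

$$u_R(a,\theta)=u_S(a,\theta)=\mathbb 1[\theta=0],\qquad u_R(b,\theta)=\mathbb 1[\theta\ne0],\qquad u_S(b,\theta)=0.$$

In game $\Gamma$, signals are uniform in state 0 and equal to $\theta$ otherwise. In game $\Gamma'$, signals are uniform in every state.

In $\Gamma$, the unconstrained optimum plays $b$ exactly when the reports agree. It is IC, because in state 0 the reports agree with probability $1/2$ whatever one sender does. For any mechanism, let $\pi$ and $\pi'$ be the average probabilities of $a$ on agreeing and disagreeing profiles. Its regret is $\pi/10+3(1-\pi')/10$, and the senders earn $3(\pi+\pi')/10$. Their total truthful payoff is therefore at most $3T/10+3B$.

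In $\Gamma'$, always playing $a$ is optimal and IC. If $a$ has overall probability $\pi$, the regret is $(1-\pi)/5$ and the senders earn $3\pi/5$. Their total truthful payoff is at least $3T/5-3B$.

Now let sender 1 report a fresh fair coin in every round of $\Gamma$. The reported profile is then uniform and independent of $|\theta|$. Payoffs depend only on the action and on $|\theta|$. The bandit feedback therefore has the same law as under truthful play in $\Gamma'$, and she gains at least $3T/10-6B$. ∎

### B.3 Proof of Lemma 4.2

Suppose that in round $t$ the reports follow the schemes with parameters $\mathbf y^t=(y_1^t,\dots,y_n^t)$, where $\mathbf y^t$ is a function of the earlier feedback. The probability of a feedback sequence is

$$C(o^1,\dots,o^T)\prod_t\lambda(o^t;\mathbf y^t).\tag{3}$$

Here $C$ is the average of $\prod_tx^t[\mathbf s^t,a^t]$ over the algorithm's random seed, so it does not depend on the parameters.

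Differentiating (3) gives $W'(y)=\sum_i\mathbb E[F\sum_t\ell_i(o^t)]$. Choose a sender $i$ whose term is at least $\eta$, and write $\ell_t=\ell_i(o^t)$.

Since $\lambda$ is affine in $y_i$, increasing $y_i$ by $\varepsilon$ multiplies it by exactly $1+\varepsilon\ell_i$. The probabilities of one round's feedback sum to one for every $\varepsilon$. Hence $(\ell_t)$ is a martingale difference sequence under truthful play.

Let sender $i$ garble her signal to $\psi_{y+\varepsilon}$ exactly in the rounds with $b_t=1$, where $b_t\in\{0,1\}$ depends on the earlier feedback. By (3), her gain is $T\,\mathbb E[F(L_T-1)]$, where

$$L_t=\prod_{t'\le t}(1+\varepsilon b_{t'}\ell_{t'}).$$

We have $|\varepsilon\ell_t|\le1/2$, and we use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

(a) Take $b_t=1$ for all $t$. Then

$$L_T-1\ge\log L_T\ge\varepsilon\sum_t\ell_t-\varepsilon^2\sum_t\ell_t^2.$$

Multiplying by $F\in[0,1]$ and taking expectations gives the bound on $G^T$. By Cauchy–Schwarz and the orthogonality of martingale differences, $\eta^2\le\mathbb E(\sum_t\ell_t)^2\le I$.

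(b) Let $Y_t=\mathbb E[F\ell_t\mid o^1,\dots,o^{t-1}]$, and take $b_t=\mathbb 1[Y_t>0]$. Telescoping gives

$$\mathbb E[F(L_T-1)]=\varepsilon\sum_t\mathbb E[L_{t-1}b_tF\ell_t]=\varepsilon\sum_t\mathbb E[L_{t-1}Y_t^+].$$

We have $\log L_t\ge\varepsilon\sum_{t'\le t}b_{t'}\ell_{t'}-16\varepsilon^2T$, and $16\varepsilon^2T\le1/2$. By Azuma–Hoeffding,

$$\mathbb P(L_t<1/e)\le\exp\!\big(-1/(128\varepsilon^2T)\big)=T^{-2}.$$

Since $0\le Y_t^+\le4$, it follows that $\mathbb E[L_{t-1}Y_t^+]\ge(\mathbb EY_t^+-4T^{-2})/e$. Finally, $\sum_t\mathbb EY_t^+\ge\sum_t\mathbb EY_t\ge\eta$, which gives the claim. ∎

## C Proofs Omitted from Section 5

### C.1 Proof of Lemma 5.1

We first record a comparison of product laws. Let $q_1,\dots,q_n$ be distributions on $\Theta\times S$ with a common state marginal $p$. Let $q_1',\dots,q_n'$ have a common marginal $p'$, and suppose $\|q_j-q_j'\|\le h$ for all $j$. Then $\|p-p'\|\le h$, and the conditional distributions satisfy

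$$\sum_\theta p(\theta)\,\|q_j(\cdot|\theta)-q_j'(\cdot|\theta)\|\le\|q_j-q_j'\|+\|p-p'\|\le2h.$$

Each list defines a law of $(\theta,s_1,\dots,s_n)$ with conditionally independent signals. Replace the conditional distributions one at a time, and then the prior. This shows that the distance between the two laws is at most

$$(2n+1)h\le3nh.\tag{4}$$

**Lemma C.1.** *Let $q,q'$ be any distributions on $\Theta\times S$, and let $k$ be a sender. Suppose that kernels $N_1,\dots,N_n,N'$ satisfy $\|qN_j-q'\|\le h$ for $j\ne k$, and $\|q'N'-q\|\le h$. In the game $q$, pass each report $s_j$ through $N_j$ and then apply a mechanism $x$. If the others are truthful, sender $k$ earns at most $\mathrm{dev}(x;r_S(q'))+3nh$.*

*Proof.* Suppose that she uses the kernel $K$. Jointly with the state, the inputs to $x$ have laws $qN_j$ for $j\ne k$, and $qKN_k$ for $k$. These are within $h$ of $q'$ and $q'N'KN_k$, respectively. The latter laws describe a unilateral deviation in the game $q'$. Now apply (4). ∎

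We turn to Lemma 5.1 and drop the index $t$. Since $n\ge2$, some sender $j_0$ is truthful, and $\|\hat q_{j_0}-q\|\le h$.

(a) The hypothesis gives $\|\hat q_1-q\|\le3h$. By (4), each of the $2|\mathcal A|$ vectors $r_j[\cdot,a]$ is estimated within $9nh$.

(b) For every $j$, we have $\|\hat q_{j_0}\bar K_j-\hat q_j\|\le2h$. The minimum in step 1 of Punish is therefore at most $2h$. Hence the selected $q'=\hat q_i$ admits a kernel $N'$ with $\|q'N'-\hat q_{j_0}\|\le2h$, and so

$$\|q'N'-q\|\le3h,\qquad\|q\bar K_i-q'\|\le h.\tag{5}$$

For every truthful sender $j$, the choice of $N_j$ gives

$$\|qN_j-q'\|\le h+\|\hat q_j\bar K_i-q'\|\le3h.$$

By Lemma C.1, the deviator earns at most $m(r_S(q'))+9nh$.

Now apply Lemma C.1 with $q$ and $q'$ interchanged. Pass every report through $N'$, and take for $x$ a minimizer of $\mathrm{dev}(\cdot\,;r_S)$. By (5), the hypotheses hold with error $3h$ for every $k$. Thus $m(r_S(q'))\le m(r_S)+9nh$. The total excess over $m(r_S)$ is at most $18nh\le\varepsilon_t$. ∎

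### C.2 Proof of Theorem 5.2

Let $Z=\sum_{t\le T}(4\varepsilon_t+\mathbb 1[\delta\le\varepsilon_t])$. By (2), $\mathbb EZ=\tilde O(\sqrt T/\tau)$. The laws of $Z$ and $w^\circ$ do not depend on the senders' strategies.

**Truthful play.** With probability at least $1-2/T$, the event $\mathcal E^F$ holds and all partial sums of $u_S^t-x^t\cdot r_S$ are at most $\kappa\sqrt T$. Assume both. The first test then always passes. By Lemmas 5.1(a) and 3.1, $x^{t+1}\cdot r_S\le w^{t+1}+\varepsilon_t$, so by induction the second test always passes too.

The regret and the violation of round $t+1$ are at most $4\max\{d\tau,2\varepsilon_t\}$. Summing gives $R^T,V^T\le\tilde O(\tau T+\sqrt T)$. Lemma 3.1 also gives

$$x^{t+1}\cdot r_S\ge w^\circ-4\varepsilon_t-\mathbb 1[\delta\le\varepsilon_t].$$

The senders' expected total payoff is therefore at least $T\,\mathbb Ew^\circ-\mathbb EZ-O(1)$.

**Unilateral deviation.** Let $\zeta$ be the first round after which a test fails, with $\zeta=T$ if there is none. Whether $t>\zeta$ is determined before round $t$. We may thus replace $u_S^t$, for $t>\zeta$, by its conditional expectation $\bar u^t$ without changing the expected total.

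Work on $\mathcal E^F$. Both tests pass through round $\zeta-1$, so

$$\sum_{t\le\zeta}u_S^t\le\sum_{t<\zeta}w^t+H+1.$$

For $2\le t<\zeta$, Lemmas 5.1(a) and 3.1 give $w^t\le1+\varepsilon_{t-1}$. They also give $w^t\le w^\circ+3\varepsilon_{t-1}$ if $\delta>\varepsilon_{t-1}$. For $t>\zeta$, Lemma 5.1(b) gives $\bar u^t\le m(r_S)+\varepsilon_{t-1}\le w^\circ+\varepsilon_{t-1}$. Hence

$$\sum_{t\le\zeta}u_S^t+\sum_{t>\zeta}\bar u^t\le Tw^\circ+Z+H+2.$$

The complement of $\mathcal E^F$ contributes at most 1 to the expectation. Therefore $G^T\le2\,\mathbb EZ+H+O(1)=\tilde O(\sqrt T/\tau)$. Substituting $\tau=T^{\alpha-1}$ finishes the proof. ∎

### C.3 Proof of Theorem 5.3

Use the family of Appendix B.1 with $g=2^{n+2}B/T\le1/4$. By Lemma B.1 and the mean value theorem, $W'(y)\ge1/(8g)$ for some $y$. Apply Lemma 4.2(b) with $\eta=1/(8ng)\ge1/(2n)$. For $T\ge16n$, we have $T\eta-4\ge T\eta/2$, and so

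$$G^T\ge\frac{T\eta}{32e\sqrt{T\log T}}=\Omega\!\left(\frac{T^{3/2}}{B\sqrt{\log T}}\right).\qquad∎$$

## D Proofs Omitted from Section 6

### D.1 Proof of Lemma 6.1

Let $Q=K-\mathrm{Id}$. For a column vector $g$, put $|g|_M=(g^\top Mg)^{1/2}=(\mathbb E[(\psi g)^2])^{1/2}$. The first hypothesis gives

$$|Qg|_M^2=(Qg)^\top(MQ)g\le h\,\|Qg\|_\infty\|g\|_\infty.\tag{6}$$

Define the bilinear form $b(g,g')=g^\top M_fQg'=\mathbb E[f\,(\psi g)(\psi Qg')]$. Cauchy–Schwarz, the second hypothesis and the symmetry of $M_f$ give

$$|b(g,g')|\le|g|_M\,|Qg'|_M,\qquad|b(g,g')-b(g',g)|\le h\,\|g\|_\infty\|g'\|_\infty.\tag{7}$$

Consider the kernels $A_j=2^{-j}\sum_{l=0}^{2^j-1}K^l$, with $A_0=\mathrm{Id}$, and their differences $C_j=A_j-A_{j+1}$. We have

$$QA_j=2^{-j}(K^{2^j}-\mathrm{Id}),\qquad C_j=\tfrac12A_j(\mathrm{Id}-K^{2^j})=-2^{j-1}QA_j^2.$$

Let $\|g\|_\infty\le1$. Then $\|A_jg\|_\infty\le1$, $\|C_jg\|_\infty\le1$ and $\|QA_jg\|_\infty\le2^{1-j}$. Applying (6) to $A_jg$ and to $A_j^2g$ yields

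$$|QA_jg|_M\le\sqrt{h\,2^{1-j}},\qquad|C_jg|_M\le\sqrt{h\,2^{j-1}}.\tag{8}$$

For $\|g\|_\infty,\|g'\|_\infty\le1$, write

$$b(A_jg,A_jg')-b(A_{j+1}g,A_{j+1}g')=b(C_jg,A_jg')+b(A_{j+1}g,C_jg').$$

By (7) and (8), the first term on the right has absolute value at most $h$. Swapping the arguments of the second term changes it by at most $h$, and the swapped term is again at most $h$ in absolute value.

Sum over $j=0,\dots,J-1$, and use $|b(A_Jg,A_Jg')|\le\|QA_Jg'\|_\infty\le2^{1-J}$. This gives $|b(g,g')|\le3hJ+2^{1-J}$. Taking standard basis vectors for $g$ and $g'$ proves the lemma. ∎

### D.2 Proof of Lemma 6.2

Drop the index $t$, and let $K=\bar K_k$. The array $\rho\circ_kK$ is symmetric in the truthful senders. Hence $D_{jl}\le2h$ whenever $j$ and $l$ are both truthful. In particular, the test passes under truthful play.

(a) If the test passes, interchanging any two senders moves $\rho\circ_kK$ by at most $8h$. Choose distinct senders $j,l\ne k$, and let $\psi=\psi(\cdot|\theta)$ with $\theta\sim p$.

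Under $P\circ_kK$, the reports of $(j,k)$ have law $MK$, and those of $(j,l)$ have law $M$. Interchanging $k$ and $l$ and taking marginals gives $\|MK-M\|\le8h$.

Now fix a utility $u\in\{u_R,u_S\}$, an action $a$, and the reports $s_i$ of all senders other than $j$ and $k$. The corresponding slice of $r\circ_kK$ is $M_fK$, where

$$f=u(a,\theta)\prod_{i\ne j,k}\psi(s_i|\theta)\in[0,1].$$

Interchanging $j$ and $k$ transposes this slice, so $\|M_fK-(M_fK)^\top\|\le8h$.

Apply Lemma 6.1 with $J=\lceil\log_2T\rceil$. Every entry of $r\circ_kK-r$ is at most $24hJ+2/T\le26hJ$ in absolute value. Therefore $\|\hat r-r\|\le h+26dhJ\le\varepsilon_t$.

(b) A pair with distance above $6h$ must contain $k$. Call it $\{k,j\}$. The identity of permutations $(k\,j)=(j\,l)(k\,l)(j\,l)$ gives $D_{kj}\le D_{kl}+2D_{jl}$. Thus $D_{kl}>2h\ge D_{jl}$, which identifies $k$.

If $x$ ignores her report, her payoff is $x\cdot r_S=x\cdot(r_S\circ_kK)$, which is within $h$ of $x\cdot\hat r_S$. Moreover, some such mechanism has payoff at most $m(r_S)$. Indeed, take $x^{k,\varphi}$, where $x$ minimizes $\mathrm{dev}(\cdot\,;r_S)$ and $\varphi$ is constant. The empirical minimizer therefore has payoff at most $m(r_S)+2h$. ∎

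### D.3 Proof of Theorem 6.3

Work on $\mathcal E^B$, under truthful play or any unilateral deviation. Failure events contribute $O(1)$ to each expectation below.

**Length of the exploration.** Suppose $E_0\le t<\zeta$. The test passed at $t$, so $\hat r^t$ is within $\varepsilon_t$ of $r$. It is also within $\varepsilon_t$ of a grid hyperplane. Hence $\delta\le2\varepsilon_t$, and

$$\zeta-E_0\le Z_1:=\sum_{t<E_1}\mathbb 1[\delta\le2\varepsilon_t].$$

Also put $Z_2=T\cdot\mathbb 1[\delta\le\varepsilon_{E_1}]$. Both variables depend only on the game and the shift. By (2),

$$\mathbb EZ_1=\tilde O(\sqrt{E_1}/\tau),\qquad\mathbb EZ_2=\tilde O\big(T/(\tau\sqrt{E_1})\big).$$

**The target.** Suppose that step 3 is reached. Then $\|\hat r^\zeta-r\|\le\varepsilon_\zeta\le\varepsilon_{E_0}$. If the distance condition of step 1 holds, then $r$ lies in the cube of $\hat r^\zeta$ and $\varepsilon_\zeta<\tau/2$. Otherwise $\zeta=E_1$. In both cases, Lemma 3.1 gives $|w-w^\circ|\le3\varepsilon_{E_0}$ unless $\delta\le\varepsilon_{E_1}$. It always gives $|w-x\cdot r_S|\le\varepsilon_\zeta$.

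**Truthful play.** Step 3 is reached. By Azuma–Hoeffding, its payoff test fails with probability at most $1/T$. Exploration rounds are IC, so Lemma 3.1 yields

$$R^T,\,V^T\le\tilde O\big(E_0+\sqrt{E_1}/\tau+\tau T+T/\sqrt{E_0}\big).\tag{9}$$

The senders' expected payoff after round $E_0$ is at least

$$(T-E_0)\,\mathbb Ew^\circ-\mathbb E(Z_1+Z_2)-4T\varepsilon_{E_0}-O(1).$$

**Unilateral deviation.** The expected payoff of the first $E_0$ rounds does not depend on the reports. The additional exploration rounds pay at most $Z_1$. The rounds that use $x$ pay at most $w$ each on average, up to a total excess of $\kappa\sqrt T+T\varepsilon_{E_0}$, apart from the one round in which the payoff test fails.

In a punishment round, replace the payoff by its conditional expectation, as in Appendix C.2. This expectation is at most $m(r_S)+2\varepsilon_{E_0}\le w^\circ+2\varepsilon_{E_0}$. For step 2, this follows from Lemma 6.2(b). For step 3, it follows from $\|\hat r^\zeta-r\|\le\varepsilon_{E_0}$ and the Lipschitz property of $\mathrm{dev}$.

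The deviator's expected payoff after round $E_0$ is therefore at most

$$(T-E_0)\,\mathbb Ew^\circ+\mathbb E(Z_1+Z_2)+4T\varepsilon_{E_0}+\kappa\sqrt T+O(1).$$

Subtracting the truthful payoff gives

$$G^T\le\tilde O\big(T/\sqrt{E_0}+\sqrt{E_1}/\tau+T/(\tau\sqrt{E_1})\big).\tag{10}$$

With the stated parameters, the three terms of (10) have exponents

$$1-\alpha/2,\qquad\min\{\alpha,\,3/2-\alpha\},\qquad\max\{3-3\alpha,\,3/2-\alpha\}.$$

The last is the largest. Since $\alpha\ge2/3$, every term of (9) is $\tilde O(T^\alpha)$. ∎

### D.4 Proof of Theorem 6.4

**The family.** Put $\xi=8B/T$ and $\gamma=2^{n+9}B/T\le1/(8n)$. Let $\Theta=S=\{0,+1,-1\}$, with $p(0)=1/2$ and $p(\pm1)=1/4$. In state 0, every signal is 0. In state $\theta=\pm1$,

$$\psi_y(0|\theta)=\tfrac12,\qquad\psi_y(s|\theta)=\tfrac14(1+\beta\theta s)\quad\text{for }s=\pm1,$$

where $\beta=2\gamma-y$ and $y\in[0,\gamma]$. Flipping a nonzero signal with probability $\varepsilon/(2\beta)$ turns $\psi_y$ into $\psi_{y+\varepsilon}$. This is a garbling family of range $\gamma$. The payoffs $(u_R,u_S)$ are

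| | $a$ | $b$ |
|---|---|---|
| $\theta=0$ | $(0,\,0)$ | $(2^{-n}+\xi,\,1)$ |
| $\theta=\pm1$ | $(1,\,(1+\gamma)/2)$ | $(0,\,(1+\theta)/2)$ |

For a mechanism $x$, let $\pi=x[\mathbf 0,b]$. Let $\mu$ be the probability, under truthful play, that the profile is not $\mathbf 0$ and $b$ is played. Direct calculation gives

$$x\cdot r_R=\tfrac12+\tfrac12\pi\xi-\mu,\qquad\Big|x\cdot r_S-\tfrac{1+\gamma}4-\pi\big(\tfrac12-\gamma2^{-n-2}\big)\Big|\le\mu.\tag{11}$$

Always playing $a$ is IC, so $\mathrm{OPT}\ge1/2$. Hence, for every $y$,

$$\mathbb E\sum_t\mu^t\le B+\xi T/2=5B.\tag{12}$$

**The game $y=\gamma$.** Here $\beta=\gamma$. Consider the mechanism that plays $b$ exactly at $\mathbf 0$. A sender's report matters only when all other signals are 0. In that event, if her signal is $s=\pm1$, her advantage from $b$ is a positive multiple of $\beta s-\gamma\le0$. If her signal is 0, it is a positive multiple of $\frac12-\gamma2^{-n-2}>0$.

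So this mechanism is IC, and $\mathrm{OPT}=(1+\xi)/2$. By (11) and $R^T\le B$, the expected time average of $\pi$ is at least $3/4$.

**The game $y=0$.** Here $\beta=2\gamma$. Let sender 1 report 0 instead of $+1$. The additional occurrences of the reported profile $\mathbf 0$ change her payoff by $\pi(\beta-\gamma)2^{-n-3}$.

In every state, this deviation at most doubles the probability of each reported profile. Plays of $b$ at nonzero profiles therefore affect her payoff by at most $2\mu$ under the deviation, and by at most $\mu$ under truthful play. Thus

$$\mathrm{viol}(x;r_S)\ge\pi\gamma2^{-n-3}-3\mu.$$

By (12) and $V^T\le B$, the expected time average of $\pi$ is at most $2^{n+7}B/(\gamma T)=1/4$.

Combining the two games with (11) and (12),

$$W(\gamma)-W(0)\ge\tfrac12\big(\tfrac12-\gamma2^{-n-2}\big)-10B/T\ge\tfrac18.$$

So $W'(y)\ge n\eta$ for some $y\in(0,\gamma)$, where $\eta=1/(8n\gamma)=\Theta(T/B)$.

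**The scores.** If $s_i=0$, then $\ell_i=0$. Otherwise $\ell_i$ is a posterior average of $-\theta s_i/(1+\beta\theta s_i)$, so $|\ell_i|\le2$. When $a$ is played, the payoffs do not distinguish the states $\pm1$, and

$$|\ell_i|=\frac{\big|\prod_{j\ne i}(1+\beta s_j)-\prod_{j\ne i}(1-\beta s_j)\big|}{\prod_j(1+\beta s_j)+\prod_j(1-\beta s_j)}\le\frac{3n\beta}{3/2}\le4n\gamma.$$

Here we used that $n\beta\le1/4$, so every product lies in $[1-n\beta,\,1+2n\beta]$. By (12), for every $i$,

$$\mathbb E\sum_t\ell_i(o^t)^2\le20B+16n^2\gamma^2T\le I:=(20+n2^{n+10})B.$$

Lemma 4.2(a) gives $\eta^2\le I$, that is, $B=\Omega(T^{2/3})$. Taking $\varepsilon=\min\{\gamma,\eta/(2I)\}$ in the same lemma gives

$$G^T\ge\frac{T\varepsilon\eta}2=T\min\Big\{\frac1{16n},\frac{\eta^2}{4I}\Big\}\ge\frac{T\eta^2}{16nI}=\Omega\!\left(\frac{T^3}{B^3}\right).\qquad∎$$
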